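# The Critical Connection Radius of the Rapidly-exploring Random Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rapidly-exploring Random Graph (RRG) consists of the Rapidly-exploring Random Tree (RRT) together with edges from each new vertex to the earlier vertices within a radius $r_n$. It is known to converge to a suboptimal solution when $r_n=0$, and to an optimal one when $r_n$ is a large multiple of $(\log n/n)^{1/d}$. This paper locates the transition. It occurs far below the percolation threshold, at

$$n\,r_n^d=\exp\big(-\kappa^*\sqrt{\log n}\big),\qquad \kappa^*=\sqrt{D\log 4},$$

where $D\in(d-1,d)$ is the fractal dimension of the frontier between two branches of the RRT. With a smaller constant in place of $\kappa^*$, the RRG is almost surely asymptotically optimal. With a larger one, it is almost surely suboptimal. In particular, optimality requires only $1+o(1)$ collision checks per iteration. The same method shows that, in the plane, the unmodified RRT contains asymptotically optimal paths if a path may switch edges where two edges cross.

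## I. Introduction

A sampling-based motion planner pays one collision check for each connection that it attempts. The connection radius controls both this expense and the quality of the paths found.

Karaman and Frazzoli [1] proved that the RRT converges to a suboptimal path with probability one. They also proved that the RRG converges to the optimum when its radius is $(\gamma\log n/(\zeta_d n))^{1/d}$ with $\gamma$ large, where $\zeta_d$ is the volume of the unit ball. In their formulation the RRG always keeps the edge to the nearest vertex, so the RRT is the RRG with radius zero. Their two theorems therefore describe two ends of one family of algorithms. We ask where in this family optimality begins.

### A. Sampling-Based Algorithms

Once the RRT [3] has spread through the free space, it joins each sample to the nearest earlier one. Locally it is then the on-line nearest-neighbour graph [10].

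Paint finitely many initial vertices red or blue, and let later vertices inherit the colours of their parents. The resulting process was studied by Preater [12] and Aldous [11]. Aldous analysed it by following lines of descent backwards, a device we also use. Basdevant, Blanc, Curien and Singh [13] proved that the frontier between the colours has Hausdorff dimension strictly between $d-1$ and $d$. We are not aware of an earlier use of this frontier in motion planning.

### B. Optimal Motion Planning

Work on the connection radius has mainly relied on random geometric graphs. Radii of order $(\log n/n)^{1/d}$ appear in [1], [2], and the constants for related roadmap planners were reduced in [4], [5].

The closest result to ours is that of Solovey and Kleinbort [6]. They show that a probabilistic roadmap fails below the percolation radius $\gamma^*n^{-1/d}$, and comes within a constant factor of the optimal length above it. They extend the positive statement to the RRG. We know of no optimality guarantee for the RRG below the order $n^{-1/d}$, and of no suboptimality theorem for a positive radius.

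Salzman and Halperin [7] interpolate between the RRT and the RRG in a different way, by accepting an approximation factor. The RRT$^*$ algorithm raises separate issues because it rewires only locally [8]. It is not considered here.

### C. Statement of Contributions

Put $\kappa_n=-\log(nr_n^d)/\sqrt{\log n}$. We prove that the RRG is almost surely optimal if $\limsup\kappa_n<\kappa^*$, and almost surely suboptimal if $\liminf\kappa_n>\kappa^*$. The constant $\kappa^*$ depends on the dimension alone, and not on the obstacles or the step size. It satisfies

$$\sqrt{(d-1)\log4}<\kappa^*<\sqrt{d\log4}.$$

Thus every radius $\gamma n^{-1/d}$ with $\gamma>0$ gives exact optimality. So do radii at which almost no sample has any vertex within reach.

Percolation plays no role, because the tree already provides connectivity. The additional edges only have to cross the frontiers between its branches. We determine how closely two branches approach each other, and we show that arbitrarily short links across every frontier force optimality.

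The second step improves an optimal Lipschitz constant by means of shortcuts. This idea is borrowed from the uniqueness proof for the Liouville quantum gravity metric by Gwynne and Miller [15].

### D. Paper Organization

Section II fixes the notation and the problem, and Section III describes the algorithm. Section IV states the results on feasibility, optimality and complexity. Section V treats the RRT in the plane, and Section VI concludes. All proofs are given in the Appendix.

## II. Preliminary Material

### A. Notation

Logarithms are natural unless a base is shown. We write $B(x,r)$ and $\bar B(x,r)$ for open and closed Euclidean balls, $[x,y]$ for a segment, and $\mu$ for Lebesgue measure.

If $N(S,\rho)$ is the least number of balls of radius $\rho$ covering a bounded set $S$, its upper Minkowski dimension is

$$\dim S=\limsup_{\rho\to0}\frac{\log N(S,\rho)}{\log(1/\rho)},\qquad \dim\emptyset=0.$$

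This dimension is monotone and invariant under similarities. The dimension of a finite union is the largest dimension of its parts.

### B. Problem Formulation

Let $d\ge2$, and let the free space $X_{\rm free}\subset\mathbb R^d$ be bounded, connected and open. Let $x_{\rm init}\in X_{\rm free}$. The goal $X_{\rm goal}\subset X_{\rm free}$ is a nonempty open set whose closure does not contain $x_{\rm init}$.

The cost of a path is its length. Write $\operatorname{dist}(x,y)$ for the infimum of the lengths of paths from $x$ to $y$ in $X_{\rm free}$, and put $c^*=\operatorname{dist}(x_{\rm init},X_{\rm goal})$. Let $\mathcal Y_i$ be the cost of the best path from $x_{\rm init}$ to $X_{\rm goal}$ in the RRG after $i$ iterations. This sequence is non-increasing and bounded below by $c^*$.

**Problem 1 (Critical radius).** For which sequences $(r_n)$ does $\mathcal Y_i$ converge to $c^*$?

## III. Algorithms

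Fix a step size $\eta\in(0,\infty]$ and deterministic finite radii $0\le r_n\le\eta$. The RRG of [1] starts from the single vertex $x_{\rm init}$ and repeats the following steps. Here $n$ is the number of vertices at the start of the iteration.

1. Draw a sample $x$ uniformly from $X_{\rm free}$, and find the nearest vertex $p$.
2. Let $z$ be the point of $[p,x]$ at distance $\min\{\eta,\|x-p\|\}$ from $p$.
3. If $[p,z]\not\subset X_{\rm free}$, end the iteration. Otherwise add the vertex $z$ and the *tree edge* $[p,z]$.
4. For each earlier vertex $u\ne p$ with $\|u-z\|\le r_n$, add the *extra edge* $[u,z]$ if it lies in $X_{\rm free}$.

Edges are undirected. We call $p$ the *parent* of $z$, and say that $z$ is *steered* if $z\neq x$. The vertices and tree edges form the RRT and do not depend on $(r_n)$.

We run the algorithm in continuous time. Let $\Pi$ be a Poisson process of unit intensity on $\mathbb R^d\times(0,\infty)$, with natural filtration $(\mathcal F_t)$. The samples are its points in $X_{\rm free}$, taken in order of arrival. Let $V_t$ be the vertex set at time $t$, and let $V=\bigcup_tV_t$.

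## IV. Analysis

### A. Convergence to a Feasible Solution

Call a compact set $K\subset X_{\rm free}$ *settled* at time $s$ if there is $\delta<\eta$ such that every point of $K$ is within distance less than $\delta$ of $V_s$, and the closed $\delta$-neighbourhood of $K$ lies in $X_{\rm free}$. The next lemma collects standard facts (compare [9]).

**Lemma 2.** *Almost surely, the following hold.*

*(i) $V$ is dense in $X_{\rm free}$. Hence every compact $K\subset X_{\rm free}$ is eventually settled.*

*(ii) If $z$ has parent $p$, then $B(z,\|z-p\|)$ contains no earlier vertex. A steered vertex receives no extra edge at birth.*

*(iii) If $K$ is settled at time $s$, then the vertices born in $K$ after $s$ are exactly the points of $\Pi$ arriving in $K$ after $s$.*

*(iv) $|V_t|/t$ stays bounded away from $0$ and $\infty$ as $t\to\infty$.*

In particular, a feasible path is found for every choice of radii.

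### B. Frontiers of the Tree

The *$t$-ancestor* of a vertex is its most recent ancestor in $V_t$. A vertex of $V_t$ is its own $t$-ancestor. The *$t$-family* of $v\in V_t$ is the set of vertices whose $t$-ancestor is $v$.

A *colouring* is obtained by choosing an integer $s$ and painting each $s$-family red or blue. Two vertices of different colours form an *opposite pair*. The *frontier* $F$ is the intersection of the closures of the two colour classes. Since $V$ is dense, every connected subset of $X_{\rm free}$ that contains an opposite pair meets $F$.

We define $D$ without reference to a planning problem. Call $(x,y,Q)$ *admissible* if $Q$ is a closed ball that contains $y$ but not $x$. In the associated *seeded process*, a red seed $x$ and a blue seed $y$ are present initially, and the points of $\Pi$ arrive throughout $\mathbb R^d$. A point arriving in $Q$ takes the colour of the nearest earlier point, if that point is coloured. All other points remain uncoloured. Let $F(x,y,Q)$ be the frontier of this process, and set

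$$D=\sup_{(x,y,Q)\text{ admissible}}\operatorname{ess\,sup}\ \dim F(x,y,Q),\qquad\kappa^*=\sqrt{2D\log2}.$$

The following auxiliary lemma identifies $D$ as the local dimension of every frontier of the RRT.

**Lemma 3.** *Almost surely, the following hold for every colouring.*

*(a) $\dim(F\cap K)\le D$ for every compact $K\subset X_{\rm free}$.*

*(b) $\dim(F\cap U)\ge D$ for every connected open $U\subset X_{\rm free}$ in which both colours occur.*

*Moreover, $d-1<D<d$.*

For $\kappa>0$ and $t>1$, define

$$R_\kappa(t)=\big(t^{-1}e^{-\kappa\sqrt{\log t}}\big)^{1/d}.$$

A time is called *dyadic* if it belongs to $\{2,4,8,\dots\}$. The central estimate is the following.

**Theorem 4 (Closest approach).** *Almost surely, the following hold for every colouring.*

*(a) Let $\kappa>\kappa^*$, and let $K\subset X_{\rm free}$ be compact. For all large dyadic $t$, the set $V_t\cap K$ contains no opposite pair at distance at most $R_\kappa(t)$.*

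*(b) Let $0<\kappa<\kappa^*$, and let $U\subset X_{\rm free}$ be a connected open set in which both colours occur. For infinitely many dyadic $t$, the set $V_t\cap U$ contains an opposite pair at distance at most $R_\kappa(t)$.*

The constant has a simple informal explanation. At time $t$, the two colours face each other at about $t^{D/d}$ places, across gaps of order $t^{-1/d}$. A new vertex inherits the colour of its nearest neighbour, so it can at best halve a gap. Halving a gap $m$ times requires $m$ arrivals in geometrically shrinking regions, which has probability about $2^{-dm^2/2}$. Setting $t^{D/d}2^{-dm^2/2}=1$ gives $\kappa^*$.

### C. Asymptotic Optimality

Recall that $\kappa_n=-\log(nr_n^d)/\sqrt{\log n}$, with $\kappa_n=\infty$ when $r_n=0$.

#### 1) Almost Sure Suboptimality Below the Threshold

Let

$$X_{\rm opt}=\{x\in X_{\rm free}:\operatorname{dist}(x_{\rm init},x)+\operatorname{dist}(x,X_{\rm goal})=c^*\}.$$

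As in [1], we exclude problems in which an optimal path can be sampled exactly.

**Assumption 5.** $\mu(X_{\rm opt})=0$.

**Theorem 6.** *If Assumption 5 holds and $\liminf_n\kappa_n>\kappa^*$, then*

$$\mathbb P\Big(\lim_{i\to\infty}\mathcal Y_i>c^*\Big)=1.$$

The proof shows that a finite set of edges separates $x_{\rm init}$ from the goal forever.

#### 2) Almost Sure Optimality Above the Threshold

Assumption 5 is not needed in this direction. The following criterion applies to any way of adding links to the RRT.

**Lemma 7.** *Let $\Delta$ be a pseudometric on $V$ that is a measurable function of $\Pi$. Suppose that, almost surely:*

*(i) $\Delta(p,z)\le\|p-z\|$ for every tree edge $[p,z]$;*

*(ii) for every colouring, each connected open $U\subset X_{\rm free}$ in which both colours occur contains opposite pairs with arbitrarily small $\Delta$-distance.*

*Then, almost surely, $\Delta(u,v)\le\operatorname{dist}(u,v)$ for all $u,v\in V$.*

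**Theorem 8.** *If $\limsup_n\kappa_n<\kappa^*$, then*

$$\mathbb P\Big(\lim_{i\to\infty}\mathcal Y_i=c^*\Big)=1.$$

*Moreover, almost surely, the RRG distance between any two vertices $u,v$ converges to $\operatorname{dist}(u,v)$.*

**Remark 9 (Explicit radii).** Since $d-1<D<d$, the value of $D$ is not needed to use these theorems. The RRG is optimal if

$$nr_n^d\ge\exp\big(-\sqrt{(d-1)\log4\cdot\log n}\,\big)$$

for all large $n$. Under Assumption 5, it is suboptimal if

$$nr_n^d\le\exp\big(-\sqrt{d\log4\cdot\log n}\,\big)$$

for all large $n$. In the plane, $1.17<\kappa^*<1.67$.

### D. Computational Complexity

The RRT performs one collision check per iteration. The RRG of [1] performs on the order of $\log n$. Near the threshold, the overhead vanishes.

**Theorem 10.** *Let $0<\kappa'<\liminf_n\kappa_n$. Almost surely, the first $N$ iterations of the RRG perform*

$$N+o\big(Ne^{-\kappa'\sqrt{\log N}}\big)$$

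*collision checks.*

For every $\kappa'\in(0,\kappa^*)$, this bound is compatible with the hypothesis of Theorem 8.

## V. The RRT in the Plane

Edges of a planar RRT can cross, because a long early edge may pass through a region later occupied by another branch. A robot can change edges at such a crossing without any further collision check. These crossings alone remove the suboptimality.

**Theorem 11.** *Let $d=2$. Let $\mathcal Z_i$ be the infimum of the lengths of paths from $x_{\rm init}$ to $X_{\rm goal}$ contained in the union of the RRT edges after $i$ iterations. Then $\mathcal Z_i\to c^*$ almost surely.*

This is consistent with the negative result of [1], in which paths change edges only at vertices.

## VI. Conclusion

The RRG becomes optimal when its radius is large enough to bridge the closest approaches between branches of the RRT. This happens at $nr_n^d=\exp(-\sqrt{D\log4\cdot\log n})$, where the extra edges form a vanishing fraction of the graph.

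Several questions remain. The theorems do not decide the case $\kappa_n\to\kappa^*$, and the exact value of $D$ is unknown. They also give no rate of convergence, so they do not suggest that a near-critical radius is a good choice for a finite sample budget. Finally, we have treated only uniform sampling, path length, and systems without differential constraints.

## Appendix

Throughout, put

$$\rho_t=t^{-1/d},\qquad h_t=\rho_t(\log t)^{d+2}.$$

The closed $a$-neighbourhood of a set $K$ is denoted by $K_a$.

A colouring is specified by an integer $s$ and the birth ranks of the red vertices of $V_s$. There are countably many such specifications, so we may fix one in each proof. Likewise, it suffices to treat rational $\kappa$, a countable exhaustion of $X_{\rm free}$ by compact sets, and *rational balls*. By the last term we mean balls with rational centre and radius whose closure lies in $X_{\rm free}$. Indeed, a connected open set containing both colours contains a frontier point, and hence a rational ball containing both colours.

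We use two consequences of Lévy's martingale convergence theorem, both valid outside a null set.

- **(L1)** An event in $\mathcal F_\infty$ occurs wherever its conditional probabilities given $\mathcal F_s$ stay bounded away from zero as $s\to\infty$.
- **(L2)** If $Z\ge0$ is $\mathcal F_\infty$-measurable, then $Z\le\liminf_s\mathbb E[Z\mid\mathcal F_s]$.

The second follows by truncating $Z$.

### Proof of Lemma 2

Let $x\in X_{\rm free}$ lie in the closure of $V$. Choose $\delta$ with $2\delta<\eta$ and $B(x,3\delta)\subset X_{\rm free}$. Once $B(x,\delta)$ contains a vertex, every sample in that ball has its nearest vertex within distance $2\delta$, and so becomes a vertex. Hence $V$ is dense in $B(x,\delta)$. The closure of $V$ is therefore both open and closed in the connected set $X_{\rm free}$, which proves (i).

For (ii), let $x$ be the sample that produced $z$. The ball $B(z,\|z-p\|)$ is contained in $B(x,\|x-p\|)$, which has no earlier vertex. If $z$ is steered, then $\bar B(z,\eta)\setminus\{p\}$ is also contained in that ball. Since $r_n\le\eta$, there is no extra edge.

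A sample in a settled set is accepted without steering. A steered vertex is at distance at least $\eta$ from all earlier vertices, so it cannot be born in a settled set. This proves (iii). Part (iv) follows from the law of large numbers, applied to the samples in $X_{\rm free}$ and to those in one settled ball. ∎

### The Size of Families

Related displacement bounds appear in [11] and [14]. We need one that controls path length uniformly over all descendants.

A *$t$-line* is a sequence $z_0,\dots,z_k$ with the following properties. The point $z_0$ is arbitrary. The points $z_1,\dots,z_k$ belong to $\Pi$ and have arrival times $t<t_1<\dots<t_k$. For each $j\geq1$, no point of $\Pi$ arrives in $B(z_j,\|z_j-z_{j-1}\|)$ during $(t/2,t_j)$.

Let $\rho_tH(x,t)$ be the supremum of the lengths of the $t$-lines having a point in $\bar B(x,\rho_t)$. The variable $H(x,t)$ depends only on arrivals after $t/2$. By scaling, its law does not depend on $x$ or $t$.

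**Lemma 12.** *There is $C=C(d)$ such that $\mathbb P(H(x,t)>CL^{d+1})\le Ce^{-L}$ for all $L\ge1$.*

*Proof.* Take $x=0$ and $t=1$. For $k\ge0$, put

$$a_k=(L+k)2^{-k/d},\qquad n_k=\lceil e^2\zeta_d(L+k)^d\rceil,\qquad S=1+\sum_kn_ka_k.$$

Then $S\le CL^{d+1}$. Consider two bad events for each $k$.

- Some open ball of radius $a_k$ whose closure meets $\bar B(0,S)$ receives no point during $(2^{k-1},2^k]$.
- Some $n_k$ points arrive in order during $(2^k,2^{k+1}]$, the first in $\bar B(0,2S)$ and each subsequent one within $a_k$ of its predecessor.

A grid of cubes of diameter $a_k/2$ shows that the first event has probability at most $CS^d2^ke^{-c(L+k)^d}$, for some $c=c(d)>0$. By the first moment bound, the second has probability at most

$$\zeta_d(2S)^d\,(\zeta_da_k^d)^{n_k-1}\,\frac{2^{kn_k}}{n_k!}\le CS^d2^ke^{-n_k}.$$

Since $d\ge2$, these bounds sum to at most $Ce^{-L}$.

Suppose that no bad event occurs. Consider a step $[z_{j-1},z_j]$ of a line, with $t_j\in(2^k,2^{k+1}]$ and with an endpoint in $\bar B(0,S)$. Its length is at most $a_k$. Otherwise its empty ball would contain a ball of radius $a_k$ whose closure contains that endpoint.

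Now take a line through a point of $\bar B(0,1)$. Consider the maximal portion around that point in which every step has an endpoint in $\bar B(0,S)$. This portion lies in $\bar B(0,2S)$, so it has fewer than $n_k$ steps in the $k$-th time interval. Its length is thus less than $S-1$. It therefore never leaves $B(0,S)$, and by maximality it is the whole line. Hence $H\le S$. ∎

**Lemma 13.** *Let $K\subset X_{\rm free}$ be compact. Almost surely, the following holds for all large dyadic $t$. In every $t$-family that meets $K$, the tree path from the $t$-ancestor to any member is a $t$-line of length at most $h_t$.*

*Proof.* Choose $a>0$ with $K_{4a}\subset X_{\rm free}$. Cover $K_a$ by $O(t)$ balls of radius $\rho_t$, and apply Lemma 12 with $L=3\log t$. By the Borel–Cantelli lemma, for all large dyadic $t$, every $t$-line with a point in $K_a$ has length at most $h_t<a$. We may also assume that $K_{4a}$ is settled at time $t/2$, and that each of its points is within distance less than $a$ of $V_{t/2}$.

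Let $[p,z]$ be a tree edge with an endpoint in $K_{2a}$ and with $z$ born after $t$. Its length is at most $a$, since otherwise its empty ball would contain a ball of radius $a$ centred in $K_{3a}$. Its empty ball therefore lies in $K_{4a}$. By Lemma 2, the edge satisfies the conditions on a step of a $t$-line.

Consider a descending path in a $t$-family that has a vertex in $K_a$. The maximal portion around that vertex whose edges have an endpoint in $K_{2a}$ is a $t$-line. It has length less than $a$, so it stays in $K_{2a}$ and is the whole path.

Apply this first to a path ending in $K$, which shows that the $t$-ancestor lies in $K_a$. Then apply it to all paths starting at that ancestor. ∎

### Tight Pairs

Let $u\in V_t$ be red and $v\in V_t$ be blue, at distance $\ell$. Call the pair *tight* at time $t$ if all vertices of $V_t$ in $\bar B(u,0.9\ell)$ are red and all those in $\bar B(v,0.9\ell)$ are blue. The *ball of the pair* is $B((u+v)/2,\ell)$.

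If an opposite pair is not tight, one endpoint can be replaced to give an opposite pair at most $0.9$ times as long. Repeating this step and summing the geometric series gives the following fact.

- **(T)** If $u,v\in V_t$ are opposite and at distance $\ell$, there is a tight pair at time $t$ of length at most $\ell$ whose ball lies in $\bar B(u,11\ell)$.

The next lemma plants a copy of any seeded process between the members of a tight pair.

**Lemma 14.** *For each admissible $(x,y,Q)$ there are $m_0\in\mathbb N$ and $p_0,a_0>0$ with the following property. Suppose that, at a stopping time, a pair of length $\ell$ is tight and the closure of its ball $W$ is settled. There is an event of conditional probability $p_0$, determined by the positions of the next $m_0$ arrivals in $W$, on which the following holds at the last of these arrivals.*

*There is a similar copy $(x',y',Q')$ of $(x,y,Q)$ in which $x'$ is a red vertex, $y'$ is a blue vertex, and $a_0\ell\le\|x'-y'\|\le\ell$. For each $z\in Q'$, the ball $\bar B(z,\|z-x'\|)$ lies in $W$ and contains no vertex other than $x'$ and possibly $y'$.*

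*Proof.* Choose coordinates with $\ell=1$, $u=-\mathbf e/2$ and $v=\mathbf e/2$, where $\mathbf e$ is a unit vector. By tightness, $B(0,0.4)$ contains no vertex.

Scale and place the triple so that $x=0.1\mathbf e$, $Q\subset B(x,0.05)$, and the centre of $Q$ lies in direction $\mathbf e$ from $x$. Since $x\notin Q$, there is $g\in(0,0.05)$ with $\langle z-x,\mathbf e\rangle\ge g$ for all $z\in Q$.

Suppose that the next arrivals in $W$ are $y,w_0,\dots,w_k$, in that order. Here $w_0=-0.3\mathbf e$, $w_k=x$, and the $w_j$ are equally spaced with spacing less than $g$. Vertices born outside $W$ are too far away to be parents of these points.

- Since $\|y-v\|<0.45$, the parent of $y$ lies within $0.9$ of $v$. Thus $y$ is blue.
- The parent of $w_0$ lies within $0.4$ of $u$, so it is an old red vertex.
- For $j\ge1$, the point $w_j$ is at distance at least $g$ from $y$ and at least $0.1$ from all old vertices. Its parent is $w_{j-1}$, so it is red.

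A point $z\in Q$ is within $0.05$ of $x$ and at least $0.25$ from all old vertices. Also, for $\lambda>0$,

$$\|z-(x-\lambda\mathbf e)\|^2-\|z-x\|^2\ge2\lambda g.$$

Thus $z$ is strictly closer to $x$ than to any $w_j$ with $j<k$.

All these comparisons have margins depending only on the triple. They persist when each arrival moves by at most a small $\varepsilon$, and $Q$ moves by a similarity near the identity that carries $(x,y)$ to the perturbed pair. Take $m_0=k+2$ and $p_0=\varepsilon^{dm_0}$. ∎

### Proof of Lemma 3

*Part (a).* Choose $a>0$ with $K_{2a}\subset X_{\rm free}$. Increase the colouring time $s$, without changing the colouring, until $K_{2a}$ is settled. Let $\delta\le a$ be positive and smaller than every distance between two vertices of $V_s$. By Lemma 13, there is $t>s$ such that all $t$-families meeting $K_{2a}$ have diameter less than $\delta/10$.

For an opposite pair $u,v\in V_t$, let $F_{uv}$ be the intersection of the closures of their $t$-families. These finitely many sets cover $F$. If $F_{uv}$ meets $K$, then both families lie in a closed rational ball $Q$ that meets $K$ and has diameter less than $\delta$.

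Starting from $(u,v)$, repeatedly replace the younger member of the pair by its parent, until one member lies outside $Q$. While both members lie in $Q$, the younger was born after $s$, by the choice of $\delta$. Each replacement therefore preserves its colour. The procedure ends with an opposite pair $x\notin Q$, $y\in Q$.

Let $\sigma$ be the maximum of $s$ and the birth times of $x$ and $y$. Every replaced vertex lies in $Q$ and was born after $\sigma$. The same is true of every member of the two families, except possibly $y$ itself.

For each such vertex $z$, with parent $p$, we have $\|z-p\|\le\|z-y\|<a$. Its empty ball thus lies in $K_{2a}$. By Lemma 2, $p$ is also the nearest earlier point to $z$ in the seeded process $(x,y,Q)$ driven by the arrivals after $\sigma$. The two families consequently receive opposite colours in that process, and $F_{uv}\subset F(x,y,Q)$.

There are countably many choices of $s$, $Q$, and the birth ranks of $x$ and $y$. For each choice, $\sigma$ is a stopping time and the triple is $\mathcal F_\sigma$-measurable. By the strong Markov property, all the resulting seeded frontiers almost surely have dimension at most $D$. This proves (a).

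*Part (b).* Fix $D'<D$ and an admissible triple with $p_1=\mathbb P(\dim F(x,y,Q)>D')>0$. Let $U$ be a rational ball. Condition on $\mathcal F_s$, where $s$ is an integer beyond the colouring time at which $\bar U$ is settled and both colours occur in $U$.

The ball $U$ contains a frontier point, near which there are arbitrarily short opposite pairs. By (T), there is almost surely a first integer time after $s$ at which some tight pair has its ball in $U$. With probability $p_0$, Lemma 14 then plants a copy $(x',y',Q')$.

By the last assertion of that lemma, every later arrival in $Q'$ has the same nearest earlier point in the RRT as in the seeded process started at that moment. Hence $F(x',y',Q')\subset F\cap U$. By the strong Markov property and scaling,

$$\mathbb P(\dim(F\cap U)>D'\mid\mathcal F_s)\ge p_0p_1.$$

Apply (L1), and let $D'$ increase to $D$.

*The bounds on $D$.* Take $X_{\rm free}=(0,1)^d$ and $\eta=\infty$. Colour $x_{\rm init}$ red and the first sample blue, and let all other vertices inherit. Conditionally on the first sample, this is the process of [13]. We use two results from that paper.

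- The frontier almost surely has Hausdorff dimension greater than $d-1$ [13, Theorem 1.1].
- There are $C,\alpha>0$ such that the frontier meets $\bar B(x,\delta)$ with probability at most $C\delta^\alpha$, whenever both seeds lie outside $\bar B(x,\sqrt\delta)$ [13, Proposition 2.3].

The boundary of the cube has dimension $d-1$. By the first result, some compact interior part of the frontier has Hausdorff dimension, and hence upper Minkowski dimension, greater than $d-1$. Part (a) gives $D>d-1$.

By the second result, $\mathbb E\,N(F,\delta)=O(\delta^{\alpha-d}+\delta^{-d/2})$. Markov's inequality and the Borel–Cantelli lemma give $\dim F\le\max\{d-\alpha,d/2\}$. Part (b) gives $D<d$. ∎

### Proof of Theorem 4

Put

$$m_t=\log_2\frac{\rho_t}{R_\kappa(t)}=\frac{\kappa\sqrt{\log t}}{d\log2},\qquad\beta=\frac{\kappa^2}{2\log2}.$$

Then

$$2^{-dm_t^2/2}=t^{-\beta/d},\tag{1}$$

and $\beta>D$ if and only if $\kappa>\kappa^*$.

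#### Proof of part (a)

Choose $a>0$ with $K_{2a}\subset X_{\rm free}$. Fix an integer $s$ beyond the colouring time, and work on the event that $K_{2a}$ is settled at time $s$. Fix $D'\in(D,\beta)$.

Call an opposite pair in $V_t\cap K_a$ *close* if its distance is at most $\rho_t$ and its younger member was born after $s$. For large $t$, the segment of every close pair meets $F\cap K_{2a}$. By Lemma 3(a), that set is covered by at most $t^{D/d+o(1)}$ balls of radius $\rho_t$.

For all large dyadic $t$, each cube of the grid of mesh $\rho_t$ that meets $X_{\rm free}$ has received at most $\log t$ points by time $t$. This follows from the Poisson tail bound and the Borel–Cantelli lemma. Hence, almost surely,

$$\#\{\text{close pairs}\}\le t^{D'/d}\quad\text{for all large dyadic }t.\tag{2}$$

Write $R=R_\kappa(t)$ and $m=\lfloor m_t\rfloor$. Suppose that $V_t\cap K$ contains an opposite pair at distance at most $R$. Replace the younger member by its parent $m$ times, and let $S_j$ be the set of vertices visited in the first $j$ replacements, including the initial pair.

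We claim that, for large $t$ and $j\le m$, the current pair is opposite and

$$\operatorname{diam}S_j\le2^jR\le\rho_t.$$

Indeed, $\rho_t$ is eventually smaller than every distance in $V_s$. The younger member was therefore born after $s$ and shares the colour of its parent. By Lemma 2(ii), that parent is no farther from it than the other member of the pair is. Each replacement thus at most doubles the diameter, which proves the claim.

The final pair $(x,y)$ is close. The replaced vertices $w_1,\dots,w_m$ are distinct points of $\Pi$ that arrived after both $x$ and $y$, and by time $t$. They satisfy

$$\|w_1-x\|\le\rho_t,\qquad\|w_j-w_1\|\le2^{j-1}R\quad(2\le j\le m).\tag{3}$$

For fixed $t$, list the close pairs in order of appearance, breaking ties by birth rank. The appearance time of the $i$-th pair is a stopping time. By the strong Markov property and the first moment bound, the conditional probability that it is followed by points satisfying (3) is at most

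$$t\zeta_d\rho_t^d\prod_{j=2}^m t\zeta_d(2^{j-1}R)^d\le\zeta_d^m\,2^{-dm(m-1)/2}=t^{-\beta/d+o(1)}.$$

The probability that this happens for one of the first $t^{D'/d}$ close pairs is therefore summable over dyadic $t$. Together with (2), the Borel–Cantelli lemma proves (a).

#### Proof of part (b)

We may assume that $U$ is a rational ball. Choose a smaller ball $U'$ containing both colours, with closure in $U$. Fix $D'\in(\beta,D)$.

*Many tight pairs.* By Lemma 3(b), for infinitely many dyadic $t$, the set $F\cap U'$ contains at least $t^{D'/d}$ points at mutual distances greater than $50h_t$. Here we use that $h_t=t^{-1/d+o(1)}$ and that consecutive dyadic values of $h_t$ have bounded ratio.

A frontier point is a limit of red vertices and of blue vertices. Passing to $t$-ancestors and using Lemma 13, we find a vertex of $V_t$ of each colour within distance $h_t$ of it. By (T), there is a tight pair of length at most $2h_t$ whose ball lies within distance $23h_t$ of that point.

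Let $A_t\in\mathcal F_t$ be the event that $\bar U$ is settled at time $t$ and that there are at least $t^{D'/d}$ tight pairs of length at most $2h_t$ with disjoint balls in $U$. We have shown that $A_t$ occurs for infinitely many dyadic $t$.

*Closing one gap.* Condition on $\mathcal F_t$, and take one of these pairs, with length $\ell$ and ball $W$. Put $R=R_\kappa(2t)$. We construct an event, determined by the arrivals in $W$ during $(t,2t]$, which produces an opposite pair in $W$ at distance at most $R$. There is nothing to do if $\ell\le R$. Otherwise put $b=\log_2(\ell/R)$, so that

$$0<b\le m_t+O(\log m_t).$$

First apply Lemma 14 to a triple with $Q=\bar B(y,0.9\|x-y\|)$. Put $z_0=x'$ and $\delta=1/m_t$. Given $z_j$, put $\ell_j=\|z_j-y'\|$, and require the next arrival $z_{j+1}$ in $W$ to lie in

$$B\Big(y'+\big(\tfrac12+2\delta\big)(z_j-y'),\ \delta\ell_j\Big).$$

Then

$$\|z_{j+1}-z_j\|\le(\tfrac12-\delta)\ell_j<(\tfrac12+\delta)\ell_j\le\ell_{j+1}\le(\tfrac12+3\delta)\ell_j.$$

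For large $t$, it follows that $z_{j+1}\in Q'$. By Lemma 14, its parent is one of $y',z_0,\dots,z_j$. It is not $y'$, since $z_j$ is closer. Hence every $z_j$ is red.

Let $k$ be the least integer with $(\tfrac12+3\delta)^k\ell\le R$. Since $b\delta=O(1)$, we have $k=b+O(1)$. After $k$ steps, $(z_k,y')$ is the desired pair.

Since $\ell_j\ge a_02^{-j}\ell$, the probability that the next $m_0+k$ arrivals in $W$ have the required positions is at least

$$p_0\prod_{j=0}^{k-1}(\delta a_02^{-j})^d=2^{-db^2/2-O(m_t\log m_t)}.$$

The arrival times are independent of the positions. The number of arrivals in $W$ during $(t,2t]$ is Poisson with mean

$$\lambda=\zeta_dt\ell^d=2^{d(b-m_t)+O(1)}.$$

It is at least $m_0+k$ with probability at least

$$\frac{e^{-1}\min\{1,\lambda\}^{m_0+k}}{(m_0+k)!}\ge2^{-db(m_t-b)_+-O(m_t\log m_t)}.$$

For $b\le m_t$, we have $b^2/2+b(m_t-b)\le m_t^2/2$. For $b>m_t$, we have $b^2/2\le m_t^2/2+O(m_t\log m_t)$. By (1), the probability of success is therefore at least

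$$2^{-dm_t^2/2-O(m_t\log m_t)}=t^{-\beta/d+o(1)},$$

uniformly over the pairs.

*Conclusion.* The events for disjoint balls are conditionally independent given $\mathcal F_t$. Since $D'>\beta$, the conditional probability on $A_t$ that at least one succeeds tends to one. Success is determined by time $2t$. The conditional Borel–Cantelli lemma now gives infinitely many successes. ∎

### Proof of Theorem 6

Choose $\kappa$ with $\kappa^*<\kappa<\liminf\kappa_n$. By Lemma 2(iv), for all large dyadic $t$, every radius used during $(t/2,t]$ is at most $R_\kappa(t)$.

Choose $a>0$ such that $K=\bar B(x_{\rm init},2a)$ lies in $X_{\rm free}$ and is disjoint from the goal. By Lemma 13, there is a dyadic $s$ at which $K$ is settled and the $s$-family of $x_{\rm init}$ lies in $B(x_{\rm init},a)$. Paint this family red and all other vertices blue.

Tree edges born after $s$ join vertices of the same colour. A sufficiently late extra edge with a red endpoint lies in $K$. By Theorem 4(a), only finitely many extra edges join opposite colours. Thus the set $E_0$ of all edges that ever join opposite colours is finite. Every solution path uses an edge of $E_0$.

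Almost surely, no edge of $E_0$ is contained in $X_{\rm opt}$. To see this, note that almost surely no sample lies in $X_{\rm opt}$, and consider two cases.

- If the red endpoint is not $x_{\rm init}$, it was born in $K$ after $s$, so it is a sample.
- If the red endpoint is $x_{\rm init}$, the other endpoint is either a sample or, by Lemma 2(ii), a steered child of $x_{\rm init}$. In the latter case, the edge has length $\eta$ and points towards a sample. By Assumption 5 and polar coordinates, the directions of segments of length $\eta$ from $x_{\rm init}$ that lie in $X_{\rm opt}$ form a null set.

Choose a point $x\notin X_{\rm opt}$ on each edge of $E_0$. A solution path through $x$ costs at least

$$\operatorname{dist}(x_{\rm init},x)+\operatorname{dist}(x,X_{\rm goal})>c^*.$$

The minimum of these finitely many numbers is a lower bound for every $\mathcal Y_i$. ∎

### Proof of Lemma 7

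#### Outline of the proof

Call two vertices *visible* if the segment between them lies in $X_{\rm free}$. We first join families along a segment to show that $\Delta(u,v)\le\Lambda_0\|u-v\|$ for all visible pairs, with a deterministic constant $\Lambda_0$. We then show that any such constant greater than one can be decreased, using small tree edges that happen to be aligned with the segment.

In both steps, $u$ and $v$ are vertices with fixed birth ranks, and $\ell=\|u-v\|$. We condition on $\mathcal F_s$, on the event that $u,v\in V_s$ and some compact neighbourhood of $[u,v]$ in $X_{\rm free}$ is settled at time $s$. For a visible pair, this event holds for all large $s$.

#### A finite constant

Let $t>2s$ be dyadic, and put $N=\lceil\ell/\rho_t\rceil$. Place equally spaced points $x_0=u,\dots,x_N=v$ on the segment, and set

$$U=\bigcup_iB(x_i,\rho_t),\qquad H_i=H(x_i,t).$$

For large $t$, the set $U$ is a connected open subset of $X_{\rm free}$.

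Let $\mathcal A$ be the set of $t$-ancestors of vertices in $U$. It contains $u$ and $v$. Assign to each $w\in\mathcal A$ an index $i(w)$ that maximizes $H_i$ among the balls $B(x_i,\rho_t)$ met by its family. By Lemma 13 and hypothesis (i), for all large $t$, every member of that family in $U$ is within $\Delta$-distance $\rho_tH_{i(w)}$ of $w$. Also,

$$\|w-x_{i(w)}\|\le(1+H_{i(w)})\rho_t.$$

Join two elements of $\mathcal A$ if their families contain vertices of $U$ at $\Delta$-distance at most $\rho_t$. This graph is connected. Otherwise, painting the families of one component red and all other families blue would contradict hypothesis (ii). Following a simple path from $u$ to $v$ gives

$$\Delta(u,v)\le\rho_t\sum_{w\in\mathcal A}(2H_{i(w)}+1).$$

Let $M_i$ count the arrivals in $\bar B(x_i,(1+H_i)\rho_t)$ during $(s,t]$. For large $t$, all of $\mathcal A$ lies in the settled neighbourhood. Each $w\in\mathcal A$ is therefore either in $V_s$ or counted by $M_{i(w)}$. Hence, almost surely, for all large dyadic $t$,

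$$\Delta(u,v)\le\rho_t\sum_{i=0}^N(2H_i+1)M_i+|V_s|\,\rho_t\big(2\max_iH_i+1\big).\tag{4}$$

Given $\mathcal F_s$, the variables $H_i$ and $M_i$ depend only on fresh arrivals. Splitting according to the integer part of $H_i$ and applying the Cauchy–Schwarz inequality gives

$$\mathbb E[(2H_i+1)M_i\mid\mathcal F_s]\le C\sum_{j\ge1}(2j+1)(j+1)^d\,\mathbb P(H(0,1)\ge j-1)^{1/2}=:\Lambda_0.$$

This constant is finite by Lemma 12 and depends only on $d$. Also,

$$\mathbb E[\max_iH_i\mid\mathcal F_s]\le\big((N+1)\,\mathbb E\,H(0,1)^2\big)^{1/2}=O(\rho_t^{-1/2}).$$

Fatou's lemma applied to (4) gives $\mathbb E[\Delta(u,v)\mid\mathcal F_s]\le\Lambda_0\ell$. By (L2), almost surely $\Delta(u,v)\le\Lambda_0\|u-v\|$ for all visible pairs.

#### Improving the constant

Let $\Lambda$ be the least deterministic constant for which this last statement holds, and suppose that $\Lambda>1$. Choose $\delta\in(0,0.1)$ with

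$$1+2\delta(1+\Lambda)\le\frac{1+\Lambda}2.$$

Since $V$ is dense, $\Delta$ extends continuously to a convex neighbourhood of $[u,v]$, on which $\Delta(x,y)\le\Lambda\|x-y\|$.

For large $N$, put $\rho=\ell/N$ and $t=\rho^{-d}>2s$. Let $x_0=u,\dots,x_N=v$ again be equally spaced. Call $i\in\{1,\dots,N\}$ *good* if both of the following hold.

- The ball $B(x_i,3\rho)$ contains no vertex of $V_s$.
- During $(s,t]$ it receives exactly two points, one in $B(x_{i-1},\delta\rho)$ and one in $B(x_i,\delta\rho)$.

The first condition fails for at most $7|V_s|$ indices. Every other index is good with conditional probability at least

$$p=(\zeta_d\delta^d/2)^2\exp(-3^d\zeta_d).$$

If $i$ is good, the earlier of the two points is the parent of the later one. Indeed, they are at most $1.2\rho$ apart, and all other vertices of $V_t$ are at least $1.9\rho$ away. Consequently,

$$\Delta(x_{i-1},x_i)\le\Lambda\delta\rho+(1+2\delta)\rho+\Lambda\delta\rho\le\frac{1+\Lambda}2\,\rho.$$

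For the remaining indices, use $\Delta(x_{i-1},x_i)\le\Lambda\rho$. Summing and letting $N\to\infty$ gives

$$\mathbb E[\Delta(u,v)\mid\mathcal F_s]\le\Big(\Lambda-\frac{p(\Lambda-1)}2\Big)\ell.$$

By (L2), this contradicts the minimality of $\Lambda$. Hence $\Lambda\le1$.

Finally, let $u,v$ be arbitrary vertices. Since $X_{\rm free}$ is open and $V$ is dense, there are polygonal paths in $X_{\rm free}$ from $u$ to $v$ with corners in $V$ and with lengths arbitrarily close to $\operatorname{dist}(u,v)$. The triangle inequality completes the proof. ∎

### Proof of Theorem 8

Let $\Delta(u,v)$ be the limit of the RRG distance between $u$ and $v$. Hypothesis (i) of Lemma 7 is immediate.

Choose $\kappa>0$ with $\limsup\kappa_n<\kappa<\kappa^*$. By Lemma 2(iv), the radius used at every sufficiently late time $\tau$ is at least $R_\kappa(\tau)$.

Fix a colouring and a rational ball $U$ containing both colours. By Theorem 4(b), there are opposite pairs in $V_t\cap U$ at distance at most $R_\kappa(t)$ for arbitrarily large $t$. Their distances tend to zero, so the birth time $\tau\le t$ of the younger member tends to infinity. The radius used at its birth is eventually at least $R_\kappa(\tau)\ge R_\kappa(t)$. The segment between the two vertices lies in $U$, so it is an edge of the RRG. This verifies hypothesis (ii).

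Lemma 7 gives $\Delta\le\operatorname{dist}$, and the reverse inequality always holds. Since $V$ is dense and the goal is open,

$$\lim_i\mathcal Y_i=\inf_{v\in V\cap X_{\rm goal}}\operatorname{dist}(x_{\rm init},v)=c^*.\qquad∎$$

### Proof of Theorem 10

Let $Z_i$ be the number of collision checks in step 4 of iteration $i$. By Lemma 2(ii), it is at most the number of vertices within distance $r_n$ of the sample. Its conditional expectation given the earlier iterations is therefore at most $\zeta_dnr_n^d/\mu(X_{\rm free})$.

Choose $\kappa$ with $\kappa'<\kappa<\liminf\kappa_n$. By Lemma 2(iv), $n/i$ stays bounded away from zero. The conditional expectation is thus eventually at most $e^{-\kappa\sqrt{\log i}}$.

Put $b_i=ie^{-\kappa'\sqrt{\log i}}$. Since

$$\sum_i i^{-1}e^{-(\kappa-\kappa')\sqrt{\log i}}<\infty,$$

the conditional expectations of the nonnegative variables $Z_i/b_i$ have an almost surely finite sum. Hence $\sum_iZ_i/b_i<\infty$ almost surely. Kronecker's lemma gives $\sum_{i\le N}Z_i=o(b_N)$. ∎

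### Proof of Theorem 11

Let $\Delta(u,v)$ be the infimum of the lengths of paths from $u$ to $v$ that lie in the union of finitely many tree edges. By Lemma 7 and the last step in the proof of Theorem 8, it suffices to verify hypothesis (ii).

Fix a colouring, a rational ball $U$, and a rational $\varepsilon>0$. Let $s$ be an integer beyond the colouring time at which $\bar U$ is settled and both colours occur in $U$. As in the proof of Lemma 3(b), there is almost surely a first integer time after $s$ at which some tight pair of length at most $\varepsilon$ has its ball $W$ in $U$.

Use the coordinates of Lemma 14, and let $\mathbf e^\perp$ be a unit vector perpendicular to $\mathbf e$. Suppose that the next arrivals in $W$ are, in order,

$$y_1=0.1\mathbf e+0.02\mathbf e^\perp,\qquad y_2=0.1\mathbf e-0.02\mathbf e^\perp,\qquad w_j=(-0.305+0.01j)\mathbf e\quad(0\le j\le41).$$

As in Lemma 14, $y_1$ is blue and $w_0$ is red. The parent of $y_2$ is $y_1$, and the parent of $w_j$ is $w_{j-1}$ for $j\ge1$. The red edge $[w_{40},w_{41}]$ crosses the blue edge $[y_1,y_2]$ at an interior point of both. In the original scale, this gives $\Delta(w_{41},y_1)<\varepsilon$.

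These conclusions persist under small perturbations of the $44$ arrivals. They therefore hold with conditional probability at least an absolute positive constant. By (L1), $U$ almost surely contains an opposite pair at $\Delta$-distance less than $\varepsilon$. ∎
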